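# From Local to Global Interpretability: A Tight $(3/2)^n$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work compares the local and global interpretability of ML models through the complexity of five explainability queries, and identifies queries that are easy locally but hard globally. We determine how large this gap can be. Suppose that all five local queries take polynomial time on a class of models with $n$ Boolean features. We prove that: (i) the four global decision queries can then be solved in randomized time $(3/2)^n$, up to polynomial factors; and (ii) under the Strong Exponential Time Hypothesis, the base $3/2$ is optimal. The lower bound holds for ReLU networks with one hidden layer and small integer weights, on which every local query is polynomial and every global query is coNP-Complete or #P-Complete. When the model is accessed only through local explanations, the same bound is tight unconditionally. Without the local counting query, the optimal base becomes $2$. In the opposite direction, all global queries can be trivial while the local ones remain as hard as for general neural networks.

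## 1 Introduction

An ML model can be explained *locally*, one prediction at a time, or *globally*, through statements that hold on its whole input space. Most explanation tools are local, but many questions about a model are global. An auditor, for instance, may need to know that a protected feature is never used. How much global understanding is guaranteed once a model is fully interpretable locally?

Barceló et al. (2020) proposed measuring interpretability by the complexity of computing explanations. Bassan, Amir and Katz (2024) defined global versions of five local queries and compared the two versions on several model classes. They showed that sufficient reasons for Perceptrons, and necessary features for neural networks, are polynomial locally and coNP-Complete globally.

These separations leave the question above open, because every class they study has some intractable local query. Indeed, their Perceptron construction for global hardness also proves that *local* feature redundancy is hard. That hardness is also mild: it disappears for polynomially bounded integer weights, and meet-in-the-middle search solves the global decision queries in roughly $2^{n/2}$ steps. Their results are thus consistent with tractability of all local queries implying tractability of the global ones.

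**Our contributions.** We show that this implication fails, and identify the optimal exponential bound that replaces it.

1. **An upper bound for all models.** If local completion counting is polynomial, then the four global decision queries take randomized time $(3/2)^n$, up to polynomial factors (Theorem 1).
2. **A matching lower bound.** For every $\varepsilon>0$, we construct a class of networks with one hidden layer on which all five local queries are polynomial and all five global queries are hard. Under the Strong Exponential Time Hypothesis, none of the global queries can be solved in time $(3/2-\varepsilon)^n$ (Theorem 3). This is our main result.
3. **An unconditional bound.** An algorithm that sees only local explanations needs $\Omega((3/2)^n)$ of them, even for decision diagrams of linear size (Theorem 2).
4. **The remaining extremes.** Without counting, local tractability gives no exponential saving over exhaustive search (Theorem 4). Global tractability need not lower the complexity class of any local query (Theorem 5).

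The main text outlines the arguments, and the appendix contains the full proofs.

## 2 Preliminaries

**Complexity Assumptions.** Algorithms may be randomized, with error probability at most $1/3$. The notation $O^*$ hides factors polynomial in the model size, and logarithms are in base 2. We use the randomized Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001): for every $\gamma<1$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $2^{\gamma\nu}\mathrm{poly}(\nu)$.

**Setting.** A model describes a function $f:\{0,1\}^n\to\{0,1\}$ and can be evaluated in polynomial time. A multi-layer perceptron (MLP) has ReLU hidden units and predicts $1$ iff its output value is positive. A Perceptron has no hidden layer. A free binary decision diagram (FBDD) reads each feature at most once on every path.

**Cubes.** A *cube* is a word $Q\in\{0,1,*\}^n$, identified with the set of points that agree with its non-star entries. We write $\mu_h(Q)$ for the average of a function $h$ over $Q$. A cube $R$ *pierces* a cube $K$ if $|R\cap K|=1$. Equivalently,

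$$(R_i,K_i)\notin\{(0,1),(1,0),(*,*)\}\quad\text{for all } i. \tag{1}$$

A family of cubes is *separated* if points in distinct members have Hamming distance at least $3$.

## 3 Local and Global Explanation Forms

We use the queries of Bassan et al. (2024). For a set $S$ of features, the *completion count* is

$$c(S,f,x)=\Pr_z[f(x_S;z_{\bar S})=f(x)],$$

where $z$ is uniform. The set $S$ is a *sufficient reason* at $x$ if this count equals $1$. A feature is *necessary* at $x$ if it belongs to every sufficient reason, and *redundant* at $x$ if it belongs to no subset-minimal one. Each property holds *globally* if it holds at every $x$.

| Query | Local form, given $f$ and $x$ | Global form (prefix G-), given $f$ |
|---|---|---|
| **CSR** | Is $S$ sufficient? | Is $S$ globally sufficient? |
| **MSR** | Is some set of size at most $k$ sufficient? | Is some such set globally sufficient? |
| **FN** | Is $i$ necessary? | Is $i$ globally necessary? |
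| **FR** | Is $i$ redundant? | Is $i$ globally redundant? |
| **CC** | Compute $c(S,f,x)$ | Compute $c(S,f)=\mathbb E_x\,c(S,f,x)$ |

The first four are the *decision queries*. Statements about #P refer to the unnormalized counts.

Call a feature *relevant* if flipping it changes $f$ on some input. We use three facts from Bassan et al. (2024, Section 4):

- A feature is globally redundant iff it is not relevant.
- A set is globally sufficient iff it contains every relevant feature.
- A feature is globally necessary iff flipping it always changes $f$.

**Local calls.** We also consider algorithms that cannot inspect the model. A *local call* on $(x,S)$ returns $f(x)$, $c(S,f,x)$, and the family of all sufficient reasons at $x$. One call therefore answers any local query. Our upper bounds use only the first two items.

## 4 Properties of Local Explanations

### 4.1 What Local Explanations Reveal

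A prediction and a completion count together give the average of $f$ over a cube. The following case of the Schwartz–Zippel lemma shows that cubes detect a nonzero function more readily than points do.

**Lemma 1.** *If $h:\{0,1\}^n\to\mathbb R$ is nonzero and $Q$ is uniform in $\{0,1,*\}^n$, then $\Pr[\mu_h(Q)\ne0]\ge(2/3)^n$.*

The global decision queries reduce to testing whether certain functions vanish. This gives our upper bound, proved in Appendix A.

**Theorem 1.** *For any class of models:*

1. *G-CSR, G-FN and G-FR can be solved with $O((3/2)^n)$ local calls, and G-MSR with $O(n\log n\cdot(3/2)^n)$ calls. If CC is polynomial, all four can be solved in time $O^*((3/2)^n)$.*
2. *If the model is known to have a description of at most $s$ bits, G-CC can be solved with $O(s\,(3/2)^n)$ local calls and unrestricted computation.*

### 4.2 What Local Explanations Hide

Write $n=N+2$ and $x=(x_1,x_2,y)$ with $y\in\{0,1\}^N$. For $A\subseteq\{0,1\}^N$, define

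$$f_A(x)=x_2\oplus y_1\oplus\dots\oplus y_N\oplus\big(x_1\wedge x_2\wedge[y\in A]\big).$$

One may think of feature 1 as a protected feature that the model uses only inside $A$. Every global query detects whether $A$ is empty.

**Proposition 1.** *The following are equivalent: (i) $A=\emptyset$; (ii) feature 1 is globally redundant; (iii) $\{2,\dots,n\}$ is globally sufficient; (iv) some set of size at most $n-1$ is globally sufficient; (v) feature 2 is globally necessary. Moreover, $c(\{2,\dots,n\},f_A)=1-|A|/2^n$.*

Local queries see very little of $A$, because parity cancels on every cube of positive dimension.

**Proposition 2.** *Let $A$ be the union of a separated family $\mathcal K$.*

1. *Every sufficient reason of $f_A$ omits at most one of the features $2,\dots,n$. In particular, the sufficient reasons at $x$ can be listed from the values of $f_A$ on the $2n$ points obtained by changing at most feature 1 and one other feature.*
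2. *Let $Q=Q'\times R$ be a cube with $R\subseteq\{0,1\}^N$. Then $\mu_{f_A}(Q)$ can be computed in polynomial time from $Q$ and the list of members of $\mathcal K$ that $R$ pierces.*

Both propositions are proved in Appendix B. They imply that the base in Theorem 1 is optimal for local calls.

**Theorem 2.** *An algorithm that solves any of the five global queries through local calls needs $\Omega((3/2)^n)$ calls. This holds for FBDDs with $O(n)$ nodes, and for MLPs with one hidden layer of at most $2n$ units.*

*Proof Sketch.* The algorithm must distinguish $f_\emptyset$ from $f_K$, where $K$ is a random cube. By (1), a given cube pierces $K$ with probability $(2/3)^N$. Appendix C gives the details.

Linear models and decision trees cannot hide a feature this well, as we also show in Appendix C.

**Proposition 3.** *The four global decision queries can be solved deterministically with $2n$ local calls for Perceptrons, and with $n^{O(\log s)}$ local calls for decision trees with at most $s$ leaves, where $s\ge2$.*

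## 5 The Computational Complexity of the Local–Global Gap

Theorem 2 says nothing about running time when the model is given, since $K$ can simply be read from the diagram or network. We now return to the setting of Bassan et al., in which algorithms receive the entire model. Table 1 summarizes the results.

**Table 1.** Consequences of tractability. The exponential lower bounds assume SETH.

| Assumed polynomial | Queries asked | Bound for every class | Hardness for some class of MLPs |
|---|---|---|---|
| All local queries | Global decision queries | $O^*((3/2)^n)$ | coNP-C; no $O^*((3/2-\varepsilon)^n)$ |
| All local queries | G-CC | $O^*(2^n)$ | #P-C; no $O^*((3/2-\varepsilon)^n)$ |
| Local decision queries | All global queries | $O^*(2^n)$ | No $O^*((2-\varepsilon)^n)$ |
| All global queries | CSR, MSR, FR, CC | coNP, $\Sigma_2^P$, $\Pi_2^P$, #P | Complete for these classes |

### 5.1 The Locally Interpretable Case

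**Theorem 3.** *For every $0<\varepsilon<1/2$ there is a class $\mathcal C_\varepsilon$ of MLPs, with one hidden layer and integer weights and biases of magnitude $O(n^2)$, such that:*

1. *membership in $\mathcal C_\varepsilon$ is decidable in polynomial time;*
2. *CSR, MSR, FN, FR and CC take deterministic polynomial time on $\mathcal C_\varepsilon$;*
3. *G-CSR, G-MSR, G-FN and G-FR are coNP-Complete on $\mathcal C_\varepsilon$, and G-CC is #P-Complete;*
4. *under SETH, no global query can be solved on $\mathcal C_\varepsilon$ in time $O^*((3/2-\varepsilon)^n)$.*

We encode each assignment of a formula by a cube, and let $A$ be the union of the cubes of satisfying assignments. For this we need nearly $(3/2)^N$ separated cubes, such that those pierced by any given cube can be listed efficiently.

A random family will not work. Two random cubes of length $b$ intersect with probability $(7/9)^b$, so a random family of size $(3/2)^b$ has many overlaps, and overlaps destroy the cancellation in Proposition 2. The following proposition, proved in Appendix D, shows that disjointness costs only a polynomial factor.

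**Proposition 4.** *For all large $b$, there are $2^m\ge(3/2)^b/(4(b+1))$ pairwise disjoint cubes of equal dimension in $\{0,1\}^b$, such that every cube pierces at most $3b(b+1)$ of them.*

*Proof Sketch.* Grow a decision tree in which each node either reads or skips the next feature, according to a fair coin. The tree has $(3/2)^b$ leaves in expectation. The nodes compatible with a fixed piercing cube form a branching process with mean exactly $1$, so few leaves are pierced.

We use these cubes as the alphabet of an error-correcting code. The next statement is essentially the erasure-free case of a theorem of Hemenway and Wootters (2015). Appendix E gives a short proof of the form we need.

**Proposition 5.** *Let $1/\eta\ge4$ be an integer, let $\Sigma=\mathbb F_2^m$, and let $\ell$ be an integer with $2\le\ell\le2^{\eta m/4}$. There are constants $d,p_0$ and an $\mathbb F_2$-linear code $C_0\subseteq\Sigma^d$ with the following property. For every $p\ge p_0$, one can construct in polynomial time a $d$-regular graph $(V,E)$ on $p$ vertices such that the code*

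$$\mathcal T=\{w\in\Sigma^E: w|_v\in C_0\text{ for all }v\in V\}$$

*satisfies:*

1. *$\dim\mathcal T\ge(1-2\eta)m|E|$;*
2. *distinct codewords differ on at least three edges;*
3. *given sets $L_e\subseteq\Sigma$ of size at most $\ell$, all codewords with $w_e\in L_e$ for every $e$ can be listed in polynomial time.*

*Here $w|_v$ lists the symbols on the edges at $v$, in a fixed order.*

*Proof Sketch of Theorem 3.* Replace each symbol of a codeword by its cube from Proposition 4. The resulting product cubes are separated, and finding the pierced ones is the task in Proposition 5(3). Proposition 2 then makes all local queries polynomial. A formula with $\nu$ variables fits into about $\nu/\log(3/2)$ features, and Proposition 1 reduces its unsatisfiability to each global query. Every constraint involves only constantly many features, which allows one hidden layer. The full proof appears in Appendix F.

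### 5.2 The Case Without Counting

The improvement from $2^n$ to $(3/2)^n$ is due entirely to CC. The following is also proved in Appendix F.

**Theorem 4.** *For every $0<\varepsilon<1$, there is a class of MLPs with one hidden layer on which all sufficient reasons at any input can be listed in polynomial time, but on which, under SETH, no global query can be solved in time $O^*((2-\varepsilon)^n)$.*

This is tight, since the truth table answers every global query in time $O^*(2^n)$.

### 5.3 The Globally Interpretable Case

In the opposite direction, the gap between complexity classes is as large as possible.

**Theorem 5.** *There is a class of MLPs on which all five global queries are polynomial, while CSR, MSR, FR and CC are complete for coNP, $\Sigma_2^P$, $\Pi_2^P$ and #P, respectively.*

FN is absent because two evaluations answer it for any model.

*Proof Sketch.* Adding an inner product modulo 2 to any classifier yields a bent function (Rothaus, 1976), whose global completion counts depend only on $n$ and $|S|$. The local explanations of the original classifier survive at a suitable input. See Appendix G.

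## 6 Related Work

Our work belongs to the complexity-theoretic study of formal explanations (Barceló et al., 2020). The closest work is that of Bassan et al. (2024), whose queries we use and whose separations we strengthen. Bassan, Huang and Katz (2026) study probabilistic explanations and obtain further cases in which the global form is easier. Auditing through local explanations has been studied from a learning-theoretic viewpoint by Yadav et al. (2024) and by Bhattacharjee and von Luxburg (2024). To our knowledge, no earlier class makes all five local queries easy and all five global queries hard.

A gap between CC and G-CC alone is easier to obtain. The construction of Fortune et al. (1978) shows that counting the common solutions of two differently ordered decision diagrams is #P-hard. Placing both diagrams under one root reduces this problem to G-CC for FBDDs. Accordingly, the path-enumeration algorithms of Bassan et al. (2024) should be read as algorithms for decision trees. We do not use them.

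Polynomial-time CC is also known as *tractable marginalization*. Broadrick et al. (2025) show that it does not imply tractable weighted marginalization, unless FP = #P. Their example is an affine function, for which the global decision queries are linear algebra. Theorem 1 is the equivalence test of Blum et al. (1980), restricted to the grid $\{0,\frac12,1\}^n$. Theorem 2 adapts the planted product-tensor argument of Meyer et al. (2025), who prove exponential query lower bounds for zero testing over small alphabets. Our addition there is the embedding into a Boolean classifier whose sufficient reasons also conceal the planted cube.

By (1), each symbol of a piercing cube excludes one of three symbols. The corresponding channel has zero-error list-decoding capacity $\log(3/2)$ (Elias, 1988). Proposition 4 attains this rate with the additional requirement that the codewords be disjoint cubes.

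## 7 Conclusion

Full local interpretability reduces the cost of the global decision queries from $2^n$ to $(3/2)^n$, and under SETH it guarantees no smaller base. The extremal behavior already occurs in networks with one hidden layer. These networks are worst-case constructions with long sufficient reasons, and we make no claim about trained models.

Two questions remain. For G-CC, the optimal base for running time lies between $3/2$ and $2$. For decision trees, we do not know whether the quasi-polynomial number of local calls in Proposition 3 is necessary.

# Appendix

Appendices A–C prove the results of Section 4. Appendices D–F construct the hard classes. Appendix G treats the globally interpretable case, and Appendix H covers features with more than two values.

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We use induction on $n$. The case $n=0$ is immediate. The three choices of $Q_n$ replace $h$ by $h_0$, $h_1$ or $(h_0+h_1)/2$, where $h_a=h|_{x_n=a}$. If two of these functions were zero, then $h$ would be zero. So with probability at least $2/3$ we obtain a nonzero function of $n-1$ variables. ∎

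*Proof of Theorem 1.* To obtain $\mu_f(Q)$, choose $x\in Q$ and let $S$ be the features fixed by $Q$. The average is $c(S,f,x)$ if $f(x)=1$, and $1-c(S,f,x)$ otherwise.

G-CSR, G-FR and G-FN ask, respectively, whether the following function $h$ is identically zero:

$$f(x)-f(x_S;0_{\bar S}),\qquad f|_{x_i=1}-f|_{x_i=0},\qquad f|_{x_i=1}+f|_{x_i=0}-1. \tag{2}$$

In each case two calls give $\mu_h(Q)$. We sample $\lceil t(3/2)^n\rceil$ cubes and declare $h=0$ iff all the averages vanish. By Lemma 1, the error is at most $e^{-t}$, so $t=2$ suffices. For G-MSR, we run the G-FR test on every feature with $t=\ln(3n)$ and count the relevant features.

For part 2, sample cubes with $t=s+3$. A fixed function other than $f$ agrees with all the observed averages with probability at most $e^{-t}$. There are fewer than $2^{s+1}$ candidate models. Hence, with probability at least $2/3$, every consistent candidate computes $f$, and we can answer G-CC on any of them. ∎

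## B Properties of the Models $f_A$

Let $\chi(x)=(-1)^{x_2+\dots+x_n}$ and $\tilde A=\{(1,1)\}\times A$. Then

$$(-1)^{f_A}=\chi\cdot(1-2\cdot\mathbf 1_{\tilde A}). \tag{3}$$

*Proof of Proposition 1.* Setting $x_1=0$ shows that features $2,\dots,n$ are always relevant. Flipping feature 1 changes $f_A$ exactly when $x_2=1$ and $y\in A$. This proves the equivalence of (i)–(iv). Flipping feature 2 leaves $f_A$ unchanged exactly when $x_1=1$ and $y\in A$, which gives (v). Finally, resampling $x_1$ changes the prediction with probability $\frac12\cdot\frac12\cdot|A|/2^N$. ∎

*Proof of Proposition 2.* Suppose that a sufficient reason omits two features $i,j\ge2$. Then $f_A$ is constant on a square in directions $i$ and $j$. Since $\chi$ alternates on this square, (3) shows that $\tilde A$ contains exactly two opposite corners. They are at distance 2, so they lie in the same cube $\{(1,1)\}\times K$ with $K\in\mathcal K$. That cube then contains the whole square, a contradiction. This proves part 1.

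For part 2, equation (3) gives

$$\sum_{x\in Q}(-1)^{f_A(x)}=\sum_{x\in Q}\chi(x)+2\,[(1,1)\in Q']\sum_{K\in\mathcal K}\ \sum_{y\in R\cap K}(-1)^{y_1+\dots+y_N}.$$

The first sum on the right vanishes unless $Q$ fixes features $2,\dots,n$, in which case it has at most two terms. Each $R\cap K$ is empty or a cube, so its sum vanishes unless it is a single point. The left side equals $|Q|(1-2\mu_{f_A}(Q))$. ∎

We next represent these functions by networks.

**Lemma 2.** *For every cube $C\subseteq\{0,1\}^n$, the function $\chi\mathbf 1_C$ is a linear combination of $n$ ReLU units, with integer parameters of magnitude $O(n^2)$.*

*Proof.* On Boolean inputs, the Hamming distance $\mathrm{dist}(x,C)$ is affine in $x$. So is $t(x)=x_2+\dots+x_n-n\cdot\mathrm{dist}(x,C)$. This value lies in $\{0,\dots,n-1\}$ on $C$, and is at most $-1$ elsewhere. The function

$$\psi(t)=\mathrm{ReLU}(t+1)-3\,\mathrm{ReLU}(t)+4\sum_{j=1}^{n-2}(-1)^{j+1}\mathrm{ReLU}(t-j)$$

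vanishes for $t\le-1$ and equals $(-1)^t$ on $\{0,\dots,n-1\}$. Thus $\psi(t(x))=\chi(x)\mathbf 1_C(x)$. ∎

**The network $M(\mathcal B)$.** Let $\mathcal B$ be a list of cubes in $\{0,1\}^N$, and let $A$ be the complement of their union. Put

$$\beta(x)=[x_1=0]+[x_2=0]+\sum_{C\in\mathcal B}[y\in C].$$

Then $\beta(x)=0$ iff $x\in\tilde A$. By (3), $\chi(x)(1-2\beta(x))$ is positive iff $f_A(x)=1$, and is negative otherwise. Applying Lemma 2 to each term gives an MLP $M(\mathcal B)$ for $f_A$, with one hidden layer of $n(|\mathcal B|+3)$ units.

The list $\mathcal B$ can be read from the network. In the units of a cube $C$, the weight of $y_j$ is $1-n$, $1+n$ or $1$, according as $C_j$ is $0$, $1$ or $*$.

## C Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* For a cube $K$, an FBDD computes $f_K$ by storing one parity bit and one bit recording whether the input still matches $\tilde K$. Also, $f_K=1$ iff $2\chi\mathbf 1_{\tilde K}-\chi>0$, so Lemma 2 gives an MLP with $2n$ hidden units. The same size bounds hold for $f_\emptyset$. By Proposition 1, the algorithm must distinguish $f_\emptyset$ from every $f_K$.

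Choose $K$ uniformly from $\{0,1,*\}^N$. With probability $1-o(1)$, it fixes at least $0.6N$ coordinates. Fix the algorithm's random bits, and consider the at most $t$ calls it makes on $f_\emptyset$. Take one such call, with input $(x_1,x_2,y)$ and cube $Q'\times R$. By Proposition 2, its answer is the same on $f_K$ unless one of two events occurs:

- $R$ pierces $K$. By (1), this has probability $(2/3)^N$.
- $\mathrm{dist}(y,K)\le1$. Given any set of at least $0.6N$ fixed coordinates, this has probability at most $(N+1)2^{-0.6N}$. Since $(3/2)^5<2^3$, this is $o((2/3)^N)$.

The two executions therefore differ with probability at most $o(1)+t(1+o(1))(2/3)^N$. Averaged over the random bits, this probability must be at least $1/3$. Hence $t\ge(1/3-o(1))(3/2)^N$. ∎

*Proof of Proposition 3.* It suffices to answer G-FR and G-FN for every feature.

For a Perceptron, $f|_{x_i=1}-f|_{x_i=0}$ is either nonnegative everywhere or nonpositive everywhere. Its average, obtained with two calls, is $0$ iff $i$ is globally redundant. It is $\pm1$ iff $i$ is globally necessary.

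For a tree, each of the last two functions in (2) is a linear combination of at most $2s+1$ cube indicators. Suppose such a function $h$ is nonzero. Let $T$ be an inclusion-minimal set with nonzero Fourier coefficient $\hat h(T)$, and let $\chi_T$ be the parity character of $T$. Averaging over the features outside $T$ gives

$$\hat h(T)\chi_T=\sum_{j\le 2s+1}\alpha_j\mathbf 1_{C_j},$$

for some cubes $C_j\subseteq\{0,1\}^T$. Multiply by $\chi_T$ and sum over any cube $R\subseteq\{0,1\}^T$. The left side is nonzero, so $R$ pierces some $C_j$. Each $C_j$ is pierced by exactly $2^{|T|}$ of the $3^{|T|}$ cubes. Therefore $(3/2)^{|T|}\le2s+1$.

A cube fixing exactly $T$ has average $\pm\hat h(T)\neq0$. It thus suffices to test all cubes that fix at most $\log_{3/2}(2s+1)$ features. ∎

## D Proof of Proposition 4

We grow a random tree of words, starting from the empty word. Each word $u$ of length less than $b$ independently receives either the single child $u*$ or the two children $u0,u1$, with probability $1/2$ each. By induction, the words at depth $t$ partition $\{0,1\}^t$ into cubes.

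**Many leaves.** The number $Z$ of leaves has expectation $(3/2)^b$ and is at most $2^b$. Hence

$$\Pr\big[Z\ge\tfrac12(3/2)^b\big]\ge\tfrac12(3/4)^b. \tag{4}$$

**Few pierced leaves.** Fix a cube $R$. Let $Y_t$ count the words at depth $t$ that are pierced by $R_1\cdots R_t$, with $Y_0=1$. By (1), only a pierced word can have a pierced child, and there are two cases:

- If $R_t\in\{0,1\}$, every pierced word at depth $t-1$ has exactly one pierced child.
- If $R_t=*$, every such word independently has zero or two pierced children, with equal probability.

Consequently $\mathbb E[z^{Y_b}]=g^{\circ j}(z)$, where $g(z)=(1+z^2)/2$ and $j\le b$ is the number of stars in $R$. The function $g$ is increasing on the positive reals. For $a\ge2$,

$$g\Big(1+\frac1a\Big)=1+\frac1a+\frac1{2a^2}\le1+\frac1{a-1}.$$

Taking $z=1+1/(b+1)$ therefore gives $\mathbb E[z^{Y_b}]\le2$. Since $z^{b+1}\ge2$, Markov's inequality yields

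$$\Pr[Y_b\ge3b(b+1)]\le2\cdot8^{-b}.$$

**Conclusion.** The probability that this happens for some $R$ is at most $2(3/8)^b$. For $b\ge3$, this is smaller than the bound in (4). Some tree thus has at least $\frac12(3/2)^b$ leaves, of which every cube pierces at most $3b(b+1)$.

Keep the leaves of the most common dimension, and then discard leaves until their number is a power of two. These steps lose factors of at most $b+1$ and $2$. ∎

## E Proof of Proposition 5

Set $r=2\ell/\eta$, $B=2^{r^2}$ and $\theta=\eta/(4B)$. An $\mathbb F_2$-space of dimension at most $r$ has at most $B$ subspaces. Choose an even multiple $d$ of $1/\eta$ with $2\sqrt d\le\theta d$.

**Lemma 3.** *There is a linear code $C_0\subseteq\Sigma^d$ of codimension at most $\eta md$ such that:*

- *(a) every nonzero codeword has more than $\eta d/2$ nonzero symbols;*
- *(b) for all sets $L_1,\dots,L_d\subseteq\Sigma$ of size at most $\ell$, the span of $C_0\cap\prod_jL_j$ has dimension less than $r$.*

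*Proof.* Let $C_0$ be the kernel of a uniformly random binary $\eta md\times md$ matrix. Any $j$ linearly independent words all lie in $C_0$ with probability $2^{-\eta mdj}$. Recall that $1\le\log\ell\le\eta m/4$.

At most $2^d2^{\eta md/2}\le2^{3\eta md/4}$ words have at most $\eta d/2$ nonzero symbols. So (a) fails with probability at most $2^{-\eta md/4}\le2^{-d}$.

If (b) fails, then $C_0$ contains $r$ independent words that use at most $\ell$ distinct symbols in each position. The number of such tuples is at most $(2^{m\ell}\ell^r)^d\le2^{3\eta mrd/4}$. So (b) also fails with probability at most $2^{-d}$, and some code satisfies both properties. ∎

**The graph.** Alon (2021) proves the following. For fixed $d\ge3$ and $\delta>0$, and all large $p$ with $pd$ even, a deterministic polynomial-time algorithm constructs a $d$-regular graph on $p$ vertices whose nontrivial eigenvalues have magnitude at most $2\sqrt{d-1}+\delta$. We take $\delta$ small enough that this is at most $2\sqrt d\le\theta d$.

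If a vertex set $U$ spans $e(U)$ edges, the standard spectral bound gives $2e(U)\le d|U|^2/p+\theta d|U|$. Hence:

$$\text{a nonempty subgraph of average degree at least }2\theta d\text{ has at least }\theta p\text{ vertices.} \tag{5}$$

**Dimension and distance.** The code $\mathcal T$ is defined by $p\eta md=2\eta m|E|$ linear equations, which proves part 1. A nonzero codeword is nonzero at some vertex, so it has more than $\eta d/2\ge4B\sqrt d>3$ nonzero symbols. This proves part 2.

**Listing the codewords.** For each vertex $v$, compute in constant time the span $W_v$ of $C_0\cap\prod_{e\ni v}L_e$. Gaussian elimination then gives a basis of

$$W=\{w\in\Sigma^E:w|_v\in W_v\text{ for all }v\}\subseteq\mathcal T.$$

This space contains every codeword that we must list. We show that $\dim W\le mr/\theta$. As this is a constant, we can then enumerate $W$ and check each word against the lists.

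For a subspace $W'\subseteq W$, put $\Phi(W')=\sum_v\dim(W'|_v)$. By (b), $\Phi(W)\le rp$. We claim that every nonzero $W'$ has a subspace $Z$ of codimension at most $m$ with $\Phi(Z)\le\Phi(W')-\theta p$. Repeated application then reaches the zero space within $r/\theta$ steps, which gives the dimension bound.

To prove the claim, let $E'$ be the edges on which $W'$ is not identically zero, and let $U$ be their endpoints. By (a), every vertex of $U$ meets at least $\eta d/2$ edges of $E'$. Color each $e\in E'$ by the subspace

$$Z_e=\{w\in W':w_e=0\},$$

which has codimension at most $m$ in $W'$. If $e$ meets $v$, then $Z_e$ is the preimage of a subspace of $W'|_v$. So at most $B$ colors occur at each vertex.

For a color $Z$, let $E_Z$ be its edges and $U_Z$ their endpoints. Then

$$\sum_Z2|E_Z|=2|E'|\ge\frac{\eta d}2|U|\ge\frac{\eta d}{2B}\sum_Z|U_Z|=2\theta d\sum_Z|U_Z|.$$

Some color $Z$ therefore has average degree at least $2\theta d$, and (5) gives $|U_Z|\ge\theta p$. Every $v\in U_Z$ meets an edge on which $Z$ vanishes and $W'$ does not, so $\dim(Z|_v)<\dim(W'|_v)$. This proves the claim, and hence part 3. ∎

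## F Proofs of Theorems 3 and 4

*Proof of Theorem 3.*

**Parameters.** Choose an integer $1/\eta\ge4$ such that

$$\gamma:=\frac{\log(3/2-\varepsilon)}{(1-3\eta)\log(3/2)}<1.$$

Apply Proposition 4 with $b$ so large that $m\ge(1-\eta)b\log(3/2)$ and $\ell:=3b(b+1)\le2^{\eta m/4}$. Label its cubes $G_\sigma$, for $\sigma\in\Sigma=\mathbb F_2^m$, and let $D$ be their common dimension. Take $d$, $p_0$ and $C_0$ from Proposition 5. These finite objects depend only on $\varepsilon$, and are built into all the algorithms below.

**The class.** For $p\ge p_0$, construct $(V,E)$ and $\mathcal T$. Let $N=b|E|$, and divide $y$ into blocks of length $b$, one for each edge. For $w\in\mathcal T$, put

$$K_w=\prod_{e\in E}G_{w_e}.$$

Distinct codewords differ in at least three blocks, and in each such block their cubes are disjoint. The family $\{K_w\}$ is therefore separated.

Call a cube *aligned* if each of its blocks is either some $G_\sigma$ or $*^b$. An aligned cube either contains a given $K_w$ or is disjoint from it. Let $\mathcal B_0$ consist of two kinds of cubes:

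1. For each block and each point of $\{0,1\}^b\setminus\bigcup_\sigma G_\sigma$, the cube that fixes this block to this point and leaves the others free.
2. For each vertex $v$ and each word of $\Sigma^d\setminus C_0$, the aligned cube that prescribes this word on the blocks at $v$ and leaves the others free.

This list has $O(p)$ members, and the complement of its union is $\bigcup_{w\in\mathcal T}K_w$.

We define $\mathcal C_\varepsilon$ to consist of all networks $M(\mathcal B_0,\mathcal B)$, where $p\ge p_0$ and $\mathcal B$ is any list of aligned cubes appended to $\mathcal B_0$. By Appendix B, these networks have the required depth and weights. Each computes $f_A$, where $A$ is a union of some of the cubes $K_w$. To decide membership, recover $p$ from $n$, read the list from the weights, check its form, and rebuild the network.

**Local queries.** By Proposition 2(1), we can list all sufficient reasons at any input. This solves CSR, MSR, FN and FR.

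For CC, Proposition 2(2) requires the cubes $K_w\subseteq A$ pierced by a given cube $R$. Let $R_e$ be the block of $R$ at $e$, and set

$$L_e=\{\sigma:R_e\text{ pierces }G_\sigma\}.$$

Proposition 4 gives $|L_e|\le\ell$. The cube $R$ pierces $K_w$ iff $w_e\in L_e$ for every $e$, so Proposition 5(3) lists all such $w$ in polynomial time. We keep those for which no member of $\mathcal B$ contains $K_w$.

**Global queries.** Let $\varphi$ be a $k$-CNF formula on $\nu$ variables, for a fixed $k$. Choose the least $p\ge p_0$ with $(1-2\eta)mpd/2\ge\nu$. Then $\dim\mathcal T\ge\nu$, and

$$n=\frac{bpd}2+2\le\frac{b\nu}{(1-2\eta)m}+O(1)\le\frac{\nu}{(1-3\eta)\log(3/2)}+O(1). \tag{6}$$

By Gaussian elimination, find $\dim\mathcal T$ bit positions onto which $\mathcal T$ projects bijectively. Identify $\nu$ of them with the variables of $\varphi$, and add unit clauses setting the others to zero. The codewords that satisfy all clauses now correspond bijectively to the satisfying assignments of $\varphi$.

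Each clause involves at most $k$ blocks. For every labeling of these blocks that falsifies the clause, add the corresponding aligned cube to $\mathcal B$. This adds at most $2^{mk}$ cubes per clause, so the network is constructed in polynomial time. It computes $f_A$ with

$$|A|=2^{D|E|}\cdot\#\varphi,$$

where $\#\varphi$ is the number of satisfying assignments.

By Proposition 1, each of the four decision queries, with the arguments given there, answers *Yes* iff $\varphi$ is unsatisfiable. The answer to G-CC determines $\#\varphi$. Taking $k=3$ proves coNP-hardness and #P-hardness. Membership in these classes holds for all MLPs (Bassan et al., 2024, Table 1).

**The exponential bound.** By (6), an $O^*((3/2-\varepsilon)^n)$ algorithm for any global query would solve $k$-SAT in time $2^{\gamma\nu}\mathrm{poly}(\nu)$. Since $\gamma<1$ does not depend on $k$, this contradicts SETH. ∎

*Proof of Theorem 4.* Let $b=2^j-1$ and $m=b-j$, with $j$ so large that $(b/m)\log(2-\varepsilon)<1$. Let the cubes $G_\sigma$ be the $2^m$ single points of the Hamming code of length $b$. This code has distance 3, so the cubes $K_w$ are separated even when $w$ ranges over all words over $\Sigma$.

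Define the class as above, with any number of blocks and with only the first kind of cube in $\mathcal B_0$. Proposition 2(1) lists all sufficient reasons at any input. The same reduction now uses $\lceil\nu/m\rceil$ blocks, so $n\le b\nu/m+O(1)$. An $O^*((2-\varepsilon)^n)$ algorithm would therefore contradict SETH. ∎

## G Proof of Theorem 5

Boolean circuits can be converted to equivalent MLPs in polynomial time (Barceló et al., 2020). The converse also holds, since MLPs can be evaluated in polynomial time. Consider the class of MLPs obtained from the circuits

$$f(y,y')=g(y)\oplus\bigoplus_{i=1}^{\nu}y_iy'_i,$$

where $g$ is any circuit and $n=2\nu$.

**Global queries.** Let $F=(-1)^f$. In the Fourier coefficient $\hat F(\alpha,\alpha')$, averaging over $y'$ eliminates every term except $y=\alpha'$. Thus every coefficient is $\pm2^{-\nu}$, and

$$c(S,f)=\frac12+\frac12\,\mathbb E_{x,z}\big[F(x)F(x_S;z_{\bar S})\big]=\frac12+\frac12\sum_{T\subseteq S}\hat F(T)^2=\frac12+2^{|S|-n-1}.$$

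For $|S|=n-1$ this equals $3/4$, so flipping any feature changes $f$ on exactly half of the inputs. Every feature is therefore relevant, and none is globally necessary. This answers all five global queries.

**Local queries.** For general MLPs, CSR, MSR, FR and CC are complete for the four stated classes (see Bassan et al., 2024, Table 1). Take an instance of one of these queries, with model $g$. After negating some inputs of $g$, we may assume that the explained input is $\mathbf 1$.

At $x=(\mathbf 1,\mathbf 0)$, flipping any feature of $y'$ changes $f$. Every sufficient reason therefore contains the set $S'$ of these $\nu$ features. Once they are fixed to zero, $f$ equals $g$. Hence the sufficient reasons of $f$ at $x$ are exactly the sets $S\cup S'$ with $S$ sufficient for $g$ at $\mathbf 1$. Likewise, $c(S\cup S',f,x)=c(S,g,\mathbf 1)$ for every set $S$ of features of $g$. This reduces each of the four queries to the same query on our class. ∎

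## H Framework Extensions

**Proposition 6.** *Fix $q\ge2$. Suppose that features take at most $q$ values and are given to MLPs in one-hot encoding. Then the bounds of Theorems 1 and 3 for G-CSR, G-MSR and G-FR hold with $(q+1)/2$ in place of $3/2$.*

*Proof.* A query now either fixes a feature to one value or leaves it free. Among the restrictions of a nonzero function along one feature, together with their average, at least two are nonzero. Lemma 1 thus holds with $2/(q+1)$ in place of $2/3$. The first test in (2) solves G-CSR. Applied to the complements of single features, it also solves G-FR and G-MSR.

For the lower bound, keep $x_1,x_2$ Boolean and let $y\in\{0,\dots,q-1\}^N$. In $f_A$, use the parity of $\sum_iy_i$. Replace the cubes forming $A$ by products whose factors are singletons or pairs $\{2j,2j+1\}$.

The equivalence of (i)–(iv) in Proposition 1 is unchanged. Proposition 2(1) follows from the square with values $\{0,1\}$ in the two omitted features, and $O(qn)$ evaluations list the sufficient reasons. Proposition 2(2) holds because signs cancel on every pair, and $\sum_{x\in Q}\chi(x)$ factors over the features. In Lemma 2, the distance to a product set is affine in the one-hot encoding. We multiply it by $qn$ and use $qn$ units.

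It remains to replace Proposition 4.

- **Odd $q$.** Take all products of the $(q+1)/2$ sets $\{0,1\},\dots,\{q-3,q-2\},\{q-1\}$. Every query pierces exactly one product.
- **Even $q$.** Give each node of the random tree one child for every pair, but split the last pair into two singletons with probability $1/2$. The mean number of children is $(q+1)/2$. A fixed value pierces one child, and a star pierces zero or two, exactly as in Appendix D. With $\ell=2qb(b+1)$, the union bound is $2((q+1)/4^q)^b$. For large $b$ this is less than $\frac12((q+1)/(2q))^b$, which lower-bounds the probability of having at least half the expected number of leaves.

In both cases, keeping products of equal size and rounding down to a power of two gives $m\ge b\log((q+1)/2)-O(\log b)$ and $\ell=O(b^2)$. Appendices E and F then apply with the new base. ∎
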